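# SURVIVABLE NETWORK DESIGN: THE PRICE OF SELECTING CYCLES A PRIORI

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much is lost when the protection cycles of a survivable network are selected from the topology and the link costs, before the demands are known. The objective is total cost, link costs are positive, and no capacity is pre-installed. For the linear relaxation of the model of routing flows and slacks on $n$ nodes, the best pool of $M\ge n^3$ cycles loses a factor $\Theta(1+\log n/\log\log M)$ in the worst case. Hence a constant factor requires $2^{n^{\Omega(1)}}$ cycles. The lower bound also holds with integer capacities, on series–parallel graphs with unit costs and maximum degree three. For the linear relaxation on any network with $m$ links, we construct in polynomial time a pool of $mn^{o(1)}$ cycles that loses a factor $O(\log n/\log\log n)$. No polynomial or quasi-polynomial pool has a better order of guarantee.

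**Keywords:** Candidate cycles, column generation, lower bounds, p-cycles, survivable network design.

## 1. Introduction

This paper concerns the choice of candidate cycles for protecting a network against single link failures. Grover and Stamatelakis [5] proposed reserving spare capacity on predefined cycles, called *p-cycles*, each of which protects its own links and its chords. Rajan and Atamtürk [9] gave a model, (RFS), that routes the working flows together with slacks on directed p-cycles. Both models have a variable for every cycle of the graph, so neither can be written out for a large network.

One remedy is column generation, whose pricing problem is $\mathcal{NP}$-hard [9]. The other is to restrict the model to a *pool* of cycles selected in advance. Several selection rules have been proposed and evaluated by experiment [2, 4, 12]. Rajan and Atamtürk try both remedies. Their pool consists of at most $2(n-1)$ directed cycles derived from a minimum spanning tree, and does not depend on the demands. On their small instances it needs about 20% more capacity than global rerouting, compared with 15% for column generation. They conclude that the selection of cycles matters a great deal. This raises the question of whether a better rule, or a larger pool, could replace pricing. We know of no earlier worst-case analysis of this question.

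The closest theoretical work is on *semi-oblivious routing*, where paths are selected before the demands are known. Hajiaghayi, Kleinberg and Leighton [6] show that polynomially many paths can lose a factor $\Omega(\log n/\log\log n)$ in congestion, even in series–parallel graphs. Their bound does not transfer to our setting. With linear costs, one shortest path per node pair is optimal for an unprotected network, and we place no restriction on the working paths.

We settle the question, up to constant factors, for networks without pre-installed capacity. For all $n$ and $M$ we give a network with at most $n$ nodes on which *every* pool of $M$ cycles loses a factor $\Omega(\log n/\log\log M)$ for some demand. The capacities may be integer or continuous, and the unrestricted model needs only one cycle to exhibit the gap. For continuous capacities we prove a matching upper bound $O(1+\log n/\log\log M)$ for all $M\ge n^3$. Moreover, a pool of nearly linear size already attains $O(\log n/\log\log n)$. Enlarging it to any quasi-polynomial size improves the worst-case guarantee by at most a constant factor.

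The proofs draw on several known ideas. Recursive series–parallel networks of the kind we use appear in lower bounds for online Steiner trees [8] and semi-oblivious routing [6]. Repeated bisection of a curve along shortest paths is standard in metric geometry [1], and yields a factor $O(\log n)$ with $O(n^3)$ triangles. Our pool contains cycles of the type used by Horton [7] and is built on the bunches of Thorup and Zwick [11]. The observation that a neighborhood can grow quickly at only a few scales is familiar from tree embeddings [3].

**Outline.** Section 2 states the model and the selection problem. Section 3 proves the lower bound and extends it to demands that are known approximately. Section 4 constructs the pools, and Section 5 compares the two bounds.

## 2. A priori selection of cycles

### 2.1 Routing of flows and slacks with a pool

A *network* is a simple two-edge-connected graph $G=(N,E)$ with $n$ nodes, $m$ links and rational costs $h_e>0$. We write $h(F)=\sum_{e\in F}h_e$ for $F\subseteq E$. Each link $[ij]$ has two arcs, $(ij)$ and $(ji)$. Cycles are simple and have at least three links. A *chord* of a cycle is a link that is not on the cycle but has both ends on it. Logarithms are to base 2 unless indicated otherwise.

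Let $d$ be a nonnegative demand matrix and $\mathcal P$ a set of directed cycles. For a multicommodity flow $x$, let $\phi_{ij}$ be the total flow on arc $(ij)$, and let $g(x)$ be a linear routing cost with nonnegative coefficients. The model of [9], restricted to $\mathcal P$ and with no pre-installed capacity, is

$$\min\quad g(x)+\sum_{e\in E}h_ey_e$$

$$x\ \text{ routes the demands } d,\tag{1}$$

$$\phi_{ij}\ \le \sum_{c\in\mathcal P:\ (ji)\in c\ \text{ or }\ [ij]\text{ is a chord of }c}z_c\qquad\text{for every arc }(ij),\tag{2}$$

$$\phi_{ij}+\sum_{c\in\mathcal P:\ (ij)\in c}z_c\ \le\ y_{[ij]}\qquad\text{for every arc }(ij),\tag{3}$$

$$x\ge0,\qquad z\ge0,\qquad y\in\mathbf Z_+^E .$$

Here $y_e$ is the capacity of link $e$, and $z_c$ is the slack routed on cycle $c$. We denote the optimal value by $\mathrm{IP}(\mathcal P,d)$ and the value of the linear relaxation by $\mathrm{LP}(\mathcal P,d)$. Both are infinite if the model is infeasible. When all directed cycles are allowed we write $\mathrm{IP}(d)$ and $\mathrm{LP}(d)$. Exact column generation computes $\mathrm{LP}(d)$.

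Multiplying (3) by the link costs and summing over all arcs gives

$$\sum_{(ij)}h_{[ij]}\phi_{ij}+\sum_c z_c\,h(c)\ \le\ 2\sum_e h_ey_e.\tag{4}$$

### 2.2 The selection problem

A selection rule sees $G$ and $h$, has unlimited computing time, and returns a pool. The demands are then revealed, and flows, slacks and capacities are optimized jointly. With $g=0$, the best guarantee for pools of size $M$ is

$$R(n,M)=\sup_{(G,h):\ |N|\le n}\ \ \min_{|\mathcal P|\le M}\ \ \sup_{d\ne0}\ \frac{\mathrm{LP}(\mathcal P,d)}{\mathrm{LP}(d)} .$$

Our upper bounds also hold for arbitrary nonnegative routing costs.

## 3. A lower bound for all pools

Throughout this section $h_e=1$ for every link, and $g=0$.

### 3.1 The networks

Fix an integer $B\ge3$. We define graphs $G_j$ with two terminals. The graph $G_0$ is a single node, which serves as both terminals.

For $j\ge1$, the graph $G_j$ has new terminals $s,t$ joined by two *branches*. Each branch has its own new node $p$ and its own $B$ copies of $G_{j-1}$. These are joined in series, in the order
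$$s,\quad p,\quad \text{copy }1,\quad\dots,\quad\text{copy }B,\quad t,$$
by $B+2$ new links called *connectors*. Each copy is entered at its first terminal and left at its second. The connector $[sp]$ is the *marker* of the branch, and its *level* is $j$.

Our network is $G_D$ for some $D\ge1$. It is two-connected and series–parallel, and has maximum degree three. The numbers of nodes satisfy $n_0=1$ and $n_j=2Bn_{j-1}+4$, so $n_j\le 2(2B)^j-1$ by induction. Every node $p$ has degree two. Therefore *no marker is a chord of any cycle*.

The copies of $G_j$ in the construction, including $G_D$ itself, are the *blocks* of level $j$. A *traversal* of a block is a simple path inside it from its first terminal to its second. At level $j\ge1$, a traversal consists of the connectors of one branch and a traversal of each of the $B$ sub-blocks of that branch. All traversals at level $j$ thus have the same length $\lambda_j=B\lambda_{j-1}+B+2$, where $\lambda_0=0$. Hence

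$$B^j\ \le\ \lambda_j=\frac{B+2}{B-1}\,(B^j-1)\ \le\ \tfrac52B^j\qquad(j\ge1).\tag{5}$$

**Lemma 1** *Every cycle of $G_D$ consists of two traversals of the smallest block that contains it, one through each branch.*

PROOF: Let $H$ be that block. The cycle lies in no sub-block of $H$, so it contains a connector of $H$. Any two connectors of the same branch form a cut of $H$, and a cycle meets every cut in an even number of links. So the cycle contains all connectors of that branch, and passes through both terminals. The terminals have degree two in $H$, so the cycle also uses the other branch. ⋄

### 3.2 The demands

Let each block of positive level choose one of its two branches, uniformly and independently. The block $G_D$ is *active*. In each active block of positive level, the marker and the sub-blocks of the chosen branch are also *active*. The random demand $d$ asks for one unit from $s$ to $p$ for each active marker $[sp]$.

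Give an active marker $e$ of level $j$ the weight $\omega(e)=B^j$, and give all other links weight zero. There are $B^{D-j}$ active markers of level $j$, so

$$\omega(E)=DB^D.\tag{6}$$

All active markers lie on one traversal of $G_D$. We show that a cycle fixed in advance is very unlikely to collect much more weight than its length.

For a traversal $Q$ of a block of level zero, let $X(Q)=0$. For a traversal $Q$ of a block $H$ of level $j\ge1$, let $Q_1,\dots,Q_B$ be its traversals of sub-blocks. Let $\xi(Q)=1$ if $Q$ uses the branch chosen by $H$, and $\xi(Q)=0$ otherwise. Define

$$Y(Q)=\frac1B\sum_{b=1}^BX(Q_b),\qquad X(Q)=\xi(Q)\,\bigl(1+Y(Q)\bigr).$$

By induction on $j$, we have $\omega(Q)=B^jX(Q)$ if $H$ is active. If $H$ is not active, then $\omega(Q)=0$.

**Lemma 2** *Every fixed traversal $Q$ of a block of positive level satisfies $\Pr[Y(Q)\ge4]\le(32/81)^B$.*

PROOF: We first show by induction on the level that $\mathbf E\,(3/2)^{X(Q)}\le2$. This is clear at level zero. At a positive level, convexity and the induction hypothesis give $\mathbf E\,(3/2)^{Y(Q)}\le2$. Since $\xi(Q)$ is independent of $Y(Q)$,
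$$\mathbf E\,(3/2)^{X(Q)}\le\tfrac12+\tfrac12\cdot\tfrac32\cdot2=2 .$$
The variables $X(Q_1),\dots,X(Q_B)$ depend on disjoint sets of choices, so they are independent. Markov's inequality now gives
$$\Pr\Bigl[\sum_bX(Q_b)\ge4B\Bigr]\le\frac{2^B}{(3/2)^{4B}}=\Bigl(\frac{32}{81}\Bigr)^B. \qquad ⋄$$

**Theorem 1** *Let $B\ge3$ and $D\ge1$, and let $\mathcal P$ be any pool of at most $2^B$ directed cycles of $G_D$. With probability at least $1-2(64/81)^B>0$, the random demand $d$ satisfies*
$$\mathrm{LP}(\mathcal P,d)\ \ge\ \tfrac15DB^D .$$
*Every realization of $d$ has an integer solution of cost at most $5B^D$ that uses a single cycle. In particular, for some $d$,*
$$\mathrm{IP}(\mathcal P,d)\ \ge\ \mathrm{LP}(\mathcal P,d)\ \ge\ \frac D{25}\,\mathrm{IP}(d)\ \ge\ \frac D{25}\,\mathrm{LP}(d).$$

PROOF: Let $\pi$ be the traversal of $G_D$ that contains the active markers. Close $\pi$ to a cycle with a traversal of the other branch, and install one unit of capacity on each link of this cycle. Route each demand on its marker, and route one unit of slack around the cycle in the direction opposite to $\pi$. Constraints (1)–(3) hold, and the cost is $2\lambda_D\le5B^D$.

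Now consider the pool. By Lemma 1, its cycles consist of at most $2\cdot2^B$ traversals. By Lemma 2, all of these have $Y<4$ with probability at least $1-2(64/81)^B$. This probability is positive for $B\ge3$. Fix such an outcome.

Let $c\in\mathcal P$, and let $j$ be the level of the smallest block containing $c$. Only one of the two traversals of $c$ has $\xi=1$, so $\omega(c)\le5B^j$. Since $h(c)=2\lambda_j\ge2B^j$,

$$\omega(c)\le\tfrac52\,h(c)\qquad\text{for all }c\in\mathcal P.\tag{7}$$

Take any feasible solution $(x,y,z)$ of the relaxation restricted to $\mathcal P$, and decompose $x$ into simple paths and circulations. For an active marker $e$ of level $j$, let $f_e\in[0,1]$ be the amount of its demand that is sent on the one-link path $e$.

Every other path for this demand forms a cycle with $e$. The smallest block containing that cycle has level at least $j$, so the path has at least $2\lambda_j-1\ge B^j$ links. Summing over the active markers,

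$$\sum_{(ij)}\phi_{ij}\ \ge\ \sum_e(1-f_e)\,\omega(e).\tag{8}$$

Markers are never chords, so (2) implies that $f_e$ is at most the total slack of the cycles containing $e$. By (7),

$$\sum_ef_e\,\omega(e)\ \le\ \sum_cz_c\,\omega(c)\ \le\ \tfrac52\sum_cz_c\,h(c).\tag{9}$$

Combining (4), (8), (9) and (6), we obtain
$$2\sum_ey_e\ \ge\ \sum_e(1-f_e)\,\omega(e)+\tfrac25\sum_ef_e\,\omega(e)\ \ge\ \tfrac25DB^D. \qquad ⋄$$

The distribution of $d$ does not depend on the pool, and the probability in Theorem 1 tends to one as $B$ grows. So the bound applies even if the selection rule knows the distribution. For instance, it applies to a pool of at most $2^B$ columns saved from runs of column generation on earlier, independent demands.

### 3.3 Demands that are known approximately

The bound persists when all demand pairs, and a range for each demand, are announced in advance.

**Corollary 1** *For every pool $\mathcal P$ of at most $2^B$ directed cycles of $G_D$, there is a demand $d'$ with*
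$$\mathrm{LP}(\mathcal P,d')\ \ge\ \frac D{50}\,\mathrm{IP}(d')$$
*that has a value in $[1,2^D]$ across every marker and is zero elsewhere.*

PROOF: Take an outcome for which Theorem 1 gives $\mathrm{LP}(\mathcal P,d)\ge DB^D/5$. Let $d'$ be $2^D$ across the active markers and $1$ across all other markers. Deleting flow preserves (2) and (3), so $\mathrm{LP}(\mathcal P,d')\ge2^DDB^D/5$.

Label the two branches of each block 1 and 2. Consider the $2^D$ outcomes in which all blocks of the same level choose the same label. Every marker is active in at least one of them. Add the single-cycle solutions of these outcomes to $2^D$ copies of the single-cycle solution for $d$, and delete the surplus flow. The result is an integer solution for $d'$ of cost at most $10\cdot2^DB^D$. ⋄

Thus a forecast that is correct within a factor $\kappa$ for every pair still permits a loss of $\Omega(\min\{\log\kappa,\ \log n/\log\log M\})$.

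## 4. A construction of pools

We return to arbitrary networks, and fix integers $k\ge1$ and $B\ge2$. Larger values of $k$ make the pool smaller, and larger values of $B$ improve the main term of its guarantee.

### 4.1 Hubs and polygons

Let $\delta(u,v)$ be the shortest path distance with respect to $h$. Break ties by adding $\varepsilon2^j$ to the cost of the $j$th link, for an infinitesimal $\varepsilon>0$. Let $\langle u,v\rangle$ be the link set of the resulting unique shortest path, with $\langle v,v\rangle=\emptyset$. By uniqueness, two such paths are either disjoint or meet in a single subpath, possibly one node.

For a chain $N=S_0\supseteq S_1\supseteq\dots\supseteq S_k=\emptyset$, let $r_i(v)$ be the distance from $v$ to $S_i$. This distance is infinite if $S_i$ is empty. Then $r_0=0$, $r_k=\infty$, and $r_i(u)\le r_i(v)+\delta(u,v)$ for all $u,v$. The *hubs* of $v$ are the members of

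$$Z(v)=\bigcup_{i=0}^{k-1}\{w\in S_i:\ \delta(v,w)<r_{i+1}(v)\}.$$

Taking the largest $i$ with $v\in S_i$ shows that $v\in Z(v)$. These sets are the bunches of [11]. The next lemma is known [10, 11], and we include its short proof.

**Lemma 3** *Let $T=\lceil n^{1/k}(1+\ln n)\rceil$ and $\zeta=\min\{n,kT\}$. A chain with $|Z(v)|\le\zeta$ for all $v$ can be found in time polynomial in $k$ and the encoding length of the network.*

PROOF: If $i=k-1$ or $|S_i|\le T$, set $S_{i+1}=\emptyset$. Otherwise list, for each node, the $T$ members of $S_i$ nearest to it, and choose $S_{i+1}\subseteq S_i$ greedily so that it meets all $n$ lists. Each greedy step meets at least a fraction $T/|S_i|$ of the remaining lists. Hence
$$|S_{i+1}|\le1+\frac{|S_i|}T\ln n\le n^{-1/k}|S_i| .$$
It follows that $|S_{k-1}|\le n^{1/k}\le T$. In every case, index $i$ contributes at most $T$ nodes to $Z(v)$. ⋄

Write $\oplus$ for the symmetric difference of link sets. A link set is *even* if every node has even degree in it. Every even set splits into link-disjoint cycles. The *polygon* with corners $v_1,\dots,v_t$, not necessarily distinct, is the even set

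$$\Pi(v_1,\dots,v_t)=\langle v_1,v_2\rangle\oplus\dots\oplus\langle v_{t-1},v_t\rangle\oplus\langle v_t,v_1\rangle .$$

**The family.** We call the following even sets *local*:

1. the set $\{[uv]\}\oplus\langle u,w\rangle\oplus\langle v,w\rangle$, for each link $[uv]$ and each $w\in Z(u)\cap Z(v)$;
2. each polygon with at most $2B$ corners, all of which are hubs of one node.

Split each local set into link-disjoint cycles, and let $\mathcal F$ be the family of all cycles obtained.

**Lemma 4** $|\mathcal F|\le4B^2(m\zeta+n\zeta^{2B})$.

PROOF: Repeating a corner does not change a polygon, so there are at most $m\zeta+n\zeta^{2B}$ local sets.

Form the union of $t$ of the chosen shortest paths by adding them one at a time. A new path meets the earlier ones in at most $t-1$ subpaths, so it raises the dimension of the cycle space by at most $t-1$. Adding a single link raises it by at most one. Hence each local set lies in a subgraph whose cycle space has dimension at most $4B^2$. Link-disjoint cycles are linearly independent, so each local set splits into at most $4B^2$ cycles. ⋄

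The family can be listed in time polynomial in $k$, the encoding length of the network, and the bound of Lemma 4.

### 4.2 Decomposition of a cycle

**Theorem 2** *Every cycle $c$ of $G$ is the symmetric difference of a list of members of $\mathcal F$ whose costs sum to at most $\beta\,h(c)$, where*
$$\beta=31+30\log_Bn+384\,k(k-1)B^2 .$$

PROOF: It suffices to give such a list of local sets. We divide $c$ recursively, attach a hub to each part, and join the hubs by local sets.

*Step 1: the division.* Let $\ell=h(c)$. Regard $c$ as a closed walk starting at a node $a_0$, and regard each link $e$ as an interval of length $h_e$. A *segment* is a nonempty run of consecutive links of this walk. The root of the recursion is $c$, and the leaves are single links.

Let $P$ be a segment with at least two links and length $L=h(P)$. For $j=1,\dots,B-1$, select a link of $P$ that contains the point at distance $jL/B$ along $P$. The *children* of $P$ are the selected links and the maximal runs of unselected links. There are at most $2B-1$ children. A run of unselected links has none of the points $jL/B$ in its interior. So every child is a single link or has length at most $L/B$.

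Call the segments of the recursion that are not leaves *internal*. The internal segments containing a link $e$ form a chain in which the length drops by a factor of at least $B$ at each step. There are therefore at most $1+\log_B(\ell/h_e)$ of them. By concavity of the logarithm, and since $c$ has at most $n$ links,

$$\sum_{P\text{ internal}}h(P)\ \le\ \sum_{e\in c}h_e\bigl(1+\log_B(\ell/h_e)\bigr)\ \le\ \ell\,(1+\log_Bn).\tag{10}$$

*Step 2: quiet and crowded segments.* An internal segment $P$ of length $L$ is *quiet* if there is an index $i\le k-1$ such that
$$r_i(v)\le L/B\quad\text{and}\quad r_{i+1}(v)>2L\qquad\text{for all nodes }v\text{ of }P .$$
Otherwise $P$ is *crowded*. We claim that

$$\sum_{P\text{ crowded}}h(P)\ \le\ 8B(k-1)\,\ell .\tag{11}$$

Let $P$ be crowded, and let $i$ be the largest index such that $r_i\le2L$ at some node of $P$. Then $r_{i+1}>2L$ and $r_i\le3L$ at all nodes of $P$. Since $P$ is not quiet, $r_i(v)>L/B$ for some node $v$ of $P$. In particular, $1\le i\le k-1$.

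Extend $r_i$ to the points of $c$ by linear interpolation on each link. Its slope is at most one in absolute value. Take a subinterval of $P$ of length $L/(2B)$ with one end at $v$. Every point $\tau$ of this interval satisfies $L/(2B)<r_i(\tau)\le4L$, that is,

$$r_i(\tau)/4\ \le\ L\ <\ 2B\,r_i(\tau).\tag{12}$$

Charge $P$ to the pairs $(\tau,i)$ with $\tau$ in this interval.

Now fix $i$ and a point $\tau$ that is not a node. The lengths of the internal segments containing $\tau$ drop by a factor of at least $B$ at each step, and $8B\le B^4$. So at most four of them satisfy (12). Integrating over $\tau$ and summing over $i$ gives $\sum_{P\text{ crowded}}h(P)/(2B)\le4(k-1)\ell$, which is (11).

*Step 3: the hubs.* We assign a node $w(Q)$ to every segment $Q$ of the recursion. If $Q$ has ends $a$ and $b$, let
$$\sigma(Q)=\delta(a,w(Q))+\delta(b,w(Q)).$$
For the root, take $w(c)=a_0$, so that $\sigma(c)=0$. For each child $Q$ of a segment $P$ of length $L$, we choose $w(Q)$ to be *a hub of every node of $P$*, as follows.

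Suppose that $P$ is quiet, with index $i$. Let $w(Q)$ be a member of $S_i$ nearest to the first node of $Q$. Every node $v$ of $P$ satisfies
$$\delta(v,w(Q))\le L+L/B<r_{i+1}(v),$$
so $w(Q)\in Z(v)$. Also $\sigma(Q)\le2L/B+h(Q)$. The values of $\sigma$ over the children of $P$ therefore sum to at most $5L$.

Suppose that $P$ is crowded, and let $a$ be its first node. Let $i$ be the smallest index with $r_{i+1}(a)>r_i(a)+2L$. It exists because $r_k=\infty$, and $r_i(a)\le2iL$ by minimality. Give all children of $P$ the same node $w$, a member of $S_i$ nearest to $a$. Every node $v$ of $P$ satisfies
$$\delta(v,w)\le r_i(a)+L<r_{i+1}(a)-L\le r_{i+1}(v).$$
Thus $w\in Z(v)$ and $\delta(v,w)\le2kL$. The values of $\sigma$ over the children of $P$ sum to at most $8kBL$.

By (10) and (11), the sum over all segments of the recursion satisfies

$$\sum_Q\sigma(Q)\ \le\ \ell\,\bigl(5+5\log_Bn+64\,k(k-1)B^2\bigr).\tag{13}$$

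*Step 4: the local sets.* For a segment $Q$ with ends $a,b$, define
$$\Gamma(Q)=Q\oplus\langle a,w(Q)\rangle\oplus\langle b,w(Q)\rangle .$$
Then $\Gamma(c)=c$. If $Q$ is a leaf, $\Gamma(Q)$ is a local set of the first kind, of cost at most $h(Q)+\sigma(Q)$.

Let $P$ be internal, with children $Q_1,\dots,Q_q$, where $Q_j$ runs from $v_{j-1}$ to $v_j$. Write $w_j=w(Q_j)$ for $1\le j\le q$, and $w_0=w_{q+1}=w(P)$. Then

$$\Gamma(P)=\bigoplus_{j=1}^q\Gamma(Q_j)\ \oplus\ \bigoplus_{j=0}^q\Pi(w_j,v_j,w_{j+1})\ \oplus\ \Pi(w_0,w_1,\dots,w_q).\tag{14}$$

Indeed, on the right side the terms $\langle w_j,w_{j+1}\rangle$ cancel in pairs. So do the terms $\langle v_{j-1},w_j\rangle$ and $\langle v_j,w_j\rangle$ for $1\le j\le q$. What remains is $P\oplus\langle v_0,w(P)\rangle\oplus\langle v_q,w(P)\rangle$.

By Step 3, the nodes $w_1,\dots,w_q$ are hubs of every node of $P$, and $w(P)$ is a hub of both ends of $P$. So the corners of the $j$th triangle in (14) are hubs of $v_j$. The last polygon has $q+1\le2B$ corners, all of them hubs of $v_0$. Hence all polygons in (14) are local.

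Let $t_j=\delta(w_j,v_j)+\delta(v_j,w_{j+1})$. By the triangle inequality, the $j$th triangle costs at most $2t_j$, and the last polygon costs at most $\sum_jt_j$. The polygons in (14) thus cost at most
$$3\sum_{j=0}^qt_j=3\Bigl(\sigma(P)+\sum_{j=1}^q\sigma(Q_j)\Bigr).$$

Apply (14) recursively from the root. Each value $\sigma(Q)$ is counted three times when $Q$ appears as a child, and at most three times when $Q$ is expanded or is a leaf. So $c$ is the symmetric difference of local sets of total cost at most $\ell+6\sum_Q\sigma(Q)$. By (13), this is at most $\beta\ell$. ⋄

### 4.3 From cycles to capacities

Theorem 2 covers the links of a cycle, but not its chords. The next proof accounts for the chords through the working capacity that is already installed on them.

**Theorem 3** *Let $\mathcal P$ consist of both orientations of every cycle in $\mathcal F$. For any demand $d$, let $(x,y,z)$ be a feasible solution of the unrestricted linear relaxation. Then there is a feasible solution $(x,y',z')$ of the relaxation restricted to $\mathcal P$ with*
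$$\sum_eh_ey'_e\ \le\ (1+5\beta)\sum_eh_ey_e .$$
*If $y$ and $z$ are both integral, then $y'$ and $z'$ can be taken integral. Consequently,*
$$\mathrm{LP}(\mathcal P,d)\le(1+5\beta)\,\mathrm{LP}(d),\qquad \mathrm{IP}(\mathcal P,d)\le(1+5\beta)\,\mathrm{LP}(d)+h(E).$$

PROOF: Let $W=\sum_eh_ey_e$. For $e=[ij]$, let $u_e=\max\{\phi_{ij},\phi_{ji}\}$, rounded up if $y$ and $z$ are integral. By (3), $u_e\le y_e$. By (2), $u_e$ is at most the total slack of the cycles that contain both ends of $e$.

We can therefore choose numbers $a_{ec}\in[0,z_c]$ with $\sum_ca_{ec}=u_e$, such that $a_{ec}=0$ unless $c$ contains both ends of $e$. In the integral case we choose them integral.

For $0\le t<z_c$, let $F_{ct}$ be the set of chords $e$ of $c$ with $a_{ec}>t$. Each such chord forms a cycle with one of the two paths of $c$ between its ends. Let $J_{ct}$ be the symmetric difference of these cycles. It is an even set with
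$$F_{ct}\subseteq J_{ct}\subseteq F_{ct}\cup c .$$

For each $c$, give weight $z_c$ to the undirected cycle $c$. Also split each distinct set $J$ among the $J_{ct}$ into cycles, and give each of them a weight equal to the measure of $\{t:J_{ct}=J\}$. Every link $e$ now lies on cycles of total weight at least $\sum_ca_{ec}=u_e$. By (4), the weighted cost of all these cycles is at most
$$2\sum_cz_c\,h(c)+\sum_eh_eu_e\ \le\ 5W .$$

Replace each weighted cycle by its list from Theorem 2, giving every member of the list the same weight. Each link of the replaced cycle lies on at least one member of the list. So the total weight $s_e$ of the members of $\mathcal F$ through link $e$ satisfies
$$s_e\ge u_e,\qquad \sum_eh_es_e\le5\beta W .$$

Let $z'$ assign the total weight of each member of $\mathcal F$ to both of its orientations, and put $y'_e=u_e+s_e$. Both arcs of $e$ carry slack $s_e$, so (2) and (3) hold. The capacity cost is at most $(1+5\beta)W$, and all weights are integers in the integral case.

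The flow $x$ is unchanged, so the routing cost is unchanged, and the bound on $\mathrm{LP}(\mathcal P,d)$ follows. Rounding $y'$ up costs at most $h(E)$, which gives the bound on $\mathrm{IP}(\mathcal P,d)$. ⋄

## 5. Comparison of the bounds

We now choose the parameters. All implied constants are absolute.

**Theorem 4** *The following hold for all sufficiently large $n$.*

*(a) For every network with at most $n$ nodes and with $m$ links, one can construct, in time polynomial in $n$ and the encoding length, a pool $\mathcal P$ of $m\,2^{O((\log n)^{7/8})}$ directed cycles such that*
$$\mathrm{LP}(\mathcal P,d)\le O\Bigl(\frac{\log n}{\log\log n}\Bigr)\mathrm{LP}(d)\qquad\text{for all }d .$$

*(b) For every $M\ge n^3$,*
$$R(n,M)=\Theta\Bigl(1+\frac{\log n}{\log\log M}\Bigr).$$
*The lower bound holds for every $M\ge4$.*

PROOF: For (a), take $k=\lceil(\log n)^{1/4}\rceil$ and $B=\lceil(\log n)^{1/8}\rceil$. Then $\log\zeta=O((\log n)^{3/4})$. A two-edge-connected graph has at least as many links as nodes, so Lemma 4 gives the stated size. Also $k^2B^2=O((\log n)^{3/4})$, so $\beta=O(\log n/\log\log n)$. Theorem 3 gives the guarantee.

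For the upper bound in (b), suppose first that $\log M<100(\log n)^2$. The pool of part (a) has at most $n^3\le M$ cycles, and $\log\log M=O(\log\log n)$. So this pool suffices.

Otherwise take $k=1$ and $B=\min\{n,\lfloor\sqrt{\log M}\rfloor\}$. Since $\zeta\le n$, Lemma 4 gives
$$\log|\mathcal P|\ \le\ (2B+7)\log n\ \le\ 6B\log n\ \le\ \log M .$$
Here $\beta=31+30\log_Bn=O(1+\log n/\log\log M)$, and Theorem 3 applies.

For the lower bound, take
$$B=\max\{3,\lceil\log M\rceil\},\qquad D=\Bigl\lfloor\frac{\log(n/2)}{\log(2B)}\Bigr\rfloor .$$
If $D\ge1$, then $G_D$ has fewer than $n$ nodes, and Theorem 1 gives $R(n,M)\ge D/25$. Together with $R(n,M)\ge1$, this proves the bound. ⋄

Table 1 lists three consequences.

*Table 1.* Best worst-case guarantee for the linear relaxation

| Number of cycles allowed | Guarantee |
|---|---|
| from $m\,2^{O((\log n)^{7/8})}$ to $2^{(\log n)^{O(1)}}$ | $\Theta(\log n/\log\log n)$ |
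| $2^{2^{\sqrt{\log n}}}$ | $\Theta(\sqrt{\log n})$ |
| $2^{n^{\varepsilon}}$, for fixed $0<\varepsilon\le1$ | $\Theta(1/\varepsilon)$ |

In particular, for a fixed $\gamma\ge1$ and large $n$, any selection rule that guarantees a factor $\gamma$ must use $2^{n^{\Omega(1/\gamma)}}$ cycles on some network with at most $n$ nodes. By Theorem 1, this holds for integer as well as continuous capacities.

## 6. Conclusions and research directions

Rajan and Atamtürk observed that pricing cycles gives cheaper networks than selecting them in advance. For networks without pre-installed capacity, we have shown that this advantage is unbounded in the worst case against every selection rule of polynomial size. For the linear relaxation its order is exactly $\log n/\log\log n$, and a pool of nearly linear size attains this order. The bounds are asymptotic and their constants are not optimized, so they do not predict the gap on networks of the sizes tested in [9].

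Three questions remain. First, when capacities are integer and slacks are fractional, our upper bound has the additive term $h(E)$. This term is negligible for large demands, but we have not removed it. Second, we do not know whether $O(m)$ cycles suffice for the guarantee in Theorem 4(a). Third, Corollary 1 suggests asking whether a forecast that is correct within a factor $\kappa\ge2$ always allows a polynomial pool with guarantee $O(\log\kappa)$.
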